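# On Hypergradient-based Step Sizes for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient descent tunes the step size of stochastic gradient descent by adding to it $\beta$ times the inner product of the last two stochastic gradients. Its convergence when the noise does not vanish at the optimum has remained open. We settle this question for the original additive algorithm, without projection, on smooth convex functions with bounded stochastic gradients. With constant $\beta$, the time-averaged squared gradient norm falls to $O(\sqrt\beta)$. At a non-degenerate optimum we compute the exact leading constant of this floor, and show that half of it comes from rare spikes. The schedule $\beta_n\propto n^{-\alpha}$, $0<\alpha<1$, gives the exact rate $n^{-\alpha/2}$. The best rate over all non-increasing schedules is $n^{-1/2}$ on every such problem, although the error of a tuned stochastic gradient method decays as $1/n$.

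## 1 Introduction

Stochastic gradient descent (SGD) is the standard training algorithm in machine learning, and its step size is still largely tuned by hand. A natural remedy is to learn the step size by gradient descent too. The derivative of the loss with respect to the previous step size is estimated by minus the inner product of two consecutive stochastic gradients, so this costs almost nothing. Rules of this kind were proposed by Jacobs (1988), Mathews & Xie (1993) and Almeida et al. (1999). They became popular as *hypergradient descent* (SGD-HD) after Baydin et al. (2018).

The method was designed for noisy gradients, but its theory is mostly deterministic. Baydin et al. (2018) prove convergence for exact gradients, and for a modified method that gradually switches to a fixed step size. Martínez Rubio (2017) treats noiseless quadratics. Gao et al. (2024) and Chu et al. (2025) develop a deterministic theory of normalized and safeguarded versions, and the latter leave the stochastic case open. Zhang et al. (2026) extend that theory using either variance reduction or noise proportional to the gradient norm. In both cases the noise disappears at the optimum. To our knowledge, no convergence rate has been proved for SGD-HD under persistent noise.

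Our starting point is a result on a different question. Pflug (1983) proposed to detect the stationarity of constant step-size SGD from the sign of the same inner products. Pesme, Dieuleveut & Flammarion (2020) showed that this test fails. They split the statistic into a signal of the order of the step size $\gamma$ and a noise that does not depend on $\gamma$, and applied the Paley–Zygmund inequality to the noise. About $1/\gamma^2$ samples are needed to see the signal. They then proposed to monitor the distance travelled by the iterates.

SGD-HD accumulates Pflug's statistic in its step size, so their argument suggests that $n$ samples cannot bring the step size below $n^{-1/2}$. The difficulty is feedback. The step size is random, depends on the gradient it multiplies, is not bounded a priori, and can be negative.

Several related rules have been studied. Kesten (1958) and Plakhov & Cruz (2005) use only the sign of the inner product. Kushner & Yang (1995) analyse a projected rule that differentiates through the whole trajectory. Mathews & Xie (1993) give an approximate moment analysis of the additive rule for least-mean-squares filters. Wu et al. (2018) show that short-horizon tuning favours steps that are too small. The obstruction found here is of the opposite kind: noise keeps the step too large.

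Our contributions are as follows.

- We prove a non-asymptotic bound for SGD-HD on smooth convex functions, for any initial step size.
- For constant $\beta$, we find the exact error floor and the joint limit law of the iterate and the step size as $\beta\to0$.
- We show that no non-increasing schedule $(\beta_n)$ beats $n^{-1/2}$, on any non-degenerate problem.
- We give matching upper and lower bounds for polynomial schedules, one of which attains $n^{-1/2}$.

Section 2 sets up the framework and Section 3 proves convergence. Sections 4 and 5 treat constant and decreasing $\beta_n$.

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ using estimates $g_n$ of $f'(\theta_{n-1})$. From deterministic $\theta_0\in\mathbb R^d$ and $\gamma_1\in\mathbb R$, SGD-HD iterates, for $n\ge1$,

$$\theta_n=\theta_{n-1}-\gamma_ng_n,\qquad \gamma_{n+1}=\gamma_n+\beta_ns_n,\qquad s_n=\langle g_{n+1},g_n\rangle. \tag{1}$$

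Throughout, the *hyper step sizes* $\beta_n$ are deterministic, positive and non-increasing. For constant $\beta_n$, this is exactly the additive algorithm of Baydin et al. (2018).

**Assumption 1 (Smoothness and convexity).** The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $\theta^*$.

**Assumption 2 (Unbiased and bounded gradients).** The sequence $(g_n)$ is adapted to a filtration $(\mathcal F_n)$, with $\mathbb E[g_n\mid\mathcal F_{n-1}]=f'(\theta_{n-1})$ and $\|g_n\|\le G$ almost surely.

Let $\xi_n=g_n-f'(\theta_{n-1})$ be the noise. Sections 4 and 5 also use a local condition.

**Assumption 3 (Non-degenerate optimum, persistent noise).** The function $f$ is twice continuously differentiable near $\theta^*$, and $H=f''(\theta^*)$ is positive definite. Moreover $\mathbb E[\xi_n\xi_n^\top\mid\mathcal F_{n-1}]=\mathcal C(\theta_{n-1})$, where $\mathcal C$ is continuous at $\theta^*$ and $C=\mathcal C(\theta^*)\neq0$.

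For example, well-specified logistic regression with bounded, full-rank features satisfies all three assumptions. We write $\Lambda=LG^2$ and

$$\eta_n=\theta_n-\theta^*,\qquad p_n=f'(\theta_n),\qquad F_n=f(\theta_n)-f(\theta^*),\qquad A_n=\mathbb E\|p_n\|^2 .$$

Performance is measured by

$$R_n=\frac1n\sum_{k=0}^{n-1}A_k,$$

the expected squared gradient norm at a uniformly chosen iterate.

## 3 Signal-noise decomposition and convergence

We first give a pathwise version of the decomposition of Pesme et al. (2020), valid for random step sizes of either sign. Let $\zeta_n=\langle\xi_{n+1},g_n\rangle$, so that $\mathbb E[\zeta_n\mid\mathcal F_n]=0$.

**Lemma 4.** Under Assumptions 1 and 2, there are $\mathcal F_n$-measurable $h_n\in[0,\Lambda]$ such that

$$s_n=\langle p_{n-1},g_n\rangle-\gamma_nh_n+\zeta_n. \tag{2}$$

The first term has mean $A_{n-1}$ and raises the step size. The second pulls it towards zero. The third stays of order one however small $\gamma_n$ and $p_n$ are.

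To control the feedback we use an energy and a Bregman divergence:

$$U_n=\gamma_n^2+2\beta_nF_{n-1},\qquad D_n=F_{n-1}-F_n-\langle p_n,\theta_{n-1}-\theta_n\rangle .$$

**Lemma 5.** Under Assumptions 1 and 2, $(\gamma_nh_n)^2\le2\Lambda D_n\le\Lambda^2\gamma_n^2$, and

$$U_{n+1}-U_n=-2\beta_nD_n+2\beta_n\gamma_n\zeta_n+\beta_n^2s_n^2-2(\beta_n-\beta_{n+1})F_n. \tag{3}$$

In the online-learning view of Gao et al. (2024), (3) is the regret identity against the step size zero, with the Bregman term retained.

**Proposition 6.** Under Assumptions 1 and 2, let $B_n=\gamma_1^2+2\beta_1F_0+G^4\sum_{k=1}^n\beta_k^2$. Then for all $n\ge1$,

$$R_n\le\sqrt{\frac{\Lambda B_n}{n\beta_n}}+\frac{2\sqrt{B_n}}{n\beta_n}.$$

The proofs are in Appendix A. Three cases are worth recording.

- For any constant $\beta$ and any $\gamma_1$, we have $\limsup_nR_n\le G^3\sqrt{L\beta}$. No condition such as $0<\gamma_1\le1/L$ is needed.
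- For $\beta_n=bn^{-\alpha}$ with $0<\alpha<1/2$, we have $R_n=O(n^{-\alpha/2})$.
- For a known horizon $n$, taking $\gamma_1=0$ and the constant value $\beta=b/n$ gives $R_n=O(n^{-1/2})$.

## 4 The stationary phase for a constant hyper step size

The order $\sqrt\beta$ is exact. Set

$$a=\operatorname{Tr}(HC)>0,\qquad v=\operatorname{Tr}(C^2)>0,$$

and let $\Sigma$ solve $H\Sigma+\Sigma H=C$.

**Proposition 7.** Under Assumptions 1 to 3, fix $\theta_0$ and $\gamma_1$, and take $\beta_k\equiv\beta$. Let $\beta\to0$ with any horizon $n\ge\beta^{-2}$. Then

$$R_n=(1+o(1))\sqrt{\frac{2\beta}{\pi}\operatorname{Tr}(HC)\operatorname{Tr}(C^2)} .$$

Moreover, if $I$ is uniform on $\{1,\dots,n\}$ and independent of the run, then $(\beta^{-1/4}\eta_I,\ \beta^{-1/2}\gamma_I)$ converges in law to $(X,Y)$, where

$$Y\sim|\mathcal N(0,v/a)|,\qquad X\mid Y\sim\mathcal N(0,Y\Sigma).$$

*Sketch of proof.* Appendix B contains the full argument. The iterate relaxes in about $\beta^{-1/2}$ steps and the energy in about $\beta^{-1}$ steps. Averaging (3) on the slow scale identifies the law of $Y^2$. On the fast scale the step size is frozen. A negative frozen step size admits no stationary law, so $Y>0$. Finally, (2) converts the mean step size into $R_n$. ∎

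This result has the following consequences.

- The learned step size is of order $\sqrt\beta$ and fluctuates as much as its mean. This agrees with the decay to a range around zero reported by Baydin et al. (2018).
- Given the step size, the iterate has the classical limit law of constant step-size SGD (Pflug, 1986).
- The limit law explains only half of the error. Indeed $\mathbb E\|HX\|^2=\frac a2\mathbb EY$, while $R_n/\sqrt\beta\to a\,\mathbb EY$. The other half comes from a vanishing fraction of iterations at which $\|p_k\|^2\gg\sqrt\beta$.

## 5 Decreasing hyper step sizes

### 5.1 Failure to reach the fast rate

Under Assumptions 1 to 3, plain SGD with step size $b/n$ and $b$ large has $A_n=O(1/n)$, hence $R_n=O(\log n/n)$ (Appendix A.2). SGD-HD cannot match this.

**Proposition 8.** Under Assumptions 1 to 3, there is $c>0$, depending only on $f$, $\mathcal C$ and $G$, such that for every $\theta_0$, every $\gamma_1$ and every positive non-increasing $(\beta_n)$,

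$$\limsup_{n\to\infty}\sqrt n\,R_n\ge c .$$

If $\beta_n$ does not tend to zero, then $\liminf_nR_n>0$.

*Sketch of proof.* Appendix C contains the full argument. If $\beta_n\gtrsim1/n$, the noise $\zeta_n$ keeps $|\gamma_n|$ above a multiple of $\sqrt{\beta_n}$ with constant probability. If $\beta_n\ll1/n$, the pull $-\gamma_nh_n$ is too weak to erase earlier noise. The distance travelled by the iterates then shows that a step size of magnitude at least $\rho$ forces an error of order $\rho$. ∎

The bound holds on every problem, even if the schedule is tuned to it. Since $F_n\ge\|p_n\|^2/2L$, it also gives $\limsup_n\sqrt n\,\mathbb EF_n\ge c/4L$ for the last iterate.

### 5.2 Exact rates for polynomial schedules

**Proposition 9.** Under Assumptions 1 to 3, there is $b_0$, depending only on $f$, $\mathcal C$ and $G$, with the following property. Let $\beta_n=bn^{-\alpha}$, where either $0<\alpha<1$ and $b>0$, or $\alpha=1$ and $b\ge b_0$. Then for every $\theta_0$ and $\gamma_1$,

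$$R_n=\Theta(n^{-\alpha/2}).$$

The proof is in Appendix D. In particular, $\beta_n=b/n$ attains the order of Proposition 8 without knowledge of the horizon.

## Conclusion

SGD-HD is stable on smooth convex problems with bounded stochastic gradients. At a non-degenerate optimum with persistent noise, it stalls at a level of order $\sqrt\beta$, and its best rate under non-increasing schedules is $n^{-1/2}$. The cause is the noise term that also defeats Pflug's test.

Our results concern the scalar additive rule with deterministic schedules. They leave open the multiplicative and coordinate-wise rules, unbounded gradients such as those of least squares, non-convex objectives, and the error of averaged iterates.

## Organization of the Appendix

1. Appendix A proves the results of Section 3 and collects local estimates.
2. Appendix B proves Proposition 7.
3. Appendix C proves Proposition 8.
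4. Appendix D proves Proposition 9.

The letters $c$ and $M$ denote positive constants that may change from line to line. In Appendices A and C they depend only on $f$, $\mathcal C$ and $G$. For each fixed $n$, all variables in (1) are bounded, so all expectations exist.

We use two classical inequalities, also in their conditional forms.

- *Paley–Zygmund.* For $T\ge0$, $\mathbb P(T\ge\frac12\mathbb ET)\ge(\mathbb ET)^2/(4\mathbb ET^2)$.
- *Burkholder.* For a martingale $Z$ started at zero and $q\ge2$, $\mathbb E\max_j\|Z_j\|^q\le M_q\,\mathbb E\big(\sum_j\|Z_{j+1}-Z_j\|^2\big)^{q/2}$.

## A Convergence on smooth convex functions

### A.1 Proofs of Lemmas 4 and 5 and Proposition 6

**Proof of Lemma 4.** Since $g_{n+1}=p_n+\xi_{n+1}$,

$$s_n=\langle p_{n-1},g_n\rangle-\langle p_{n-1}-p_n,g_n\rangle+\zeta_n .$$

If $\gamma_n=0$, the middle term vanishes and we set $h_n=0$. Otherwise set $h_n=\langle p_{n-1}-p_n,\theta_{n-1}-\theta_n\rangle/\gamma_n^2$. This lies in $[0,\Lambda]$ by convexity and smoothness. ∎

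**Proof of Lemma 5.** Smooth convex functions satisfy (Nesterov, 2004, Theorem 2.1.5)

$$\tfrac1{2L}\|p_{n-1}-p_n\|^2\le D_n\le\tfrac L2\|\theta_{n-1}-\theta_n\|^2. \tag{4}$$

As $\gamma_nh_n=\langle p_{n-1}-p_n,g_n\rangle$, this gives both inequalities. Next,

$$\gamma_ns_n=\langle p_n,\theta_{n-1}-\theta_n\rangle+\gamma_n\zeta_n=F_{n-1}-F_n-D_n+\gamma_n\zeta_n .$$

Substituting into $\gamma_{n+1}^2=\gamma_n^2+2\beta_n\gamma_ns_n+\beta_n^2s_n^2$ gives (3). ∎

**Proof of Proposition 6.** Summing the expectation of (3) yields

$$\max_{k\le n+1}\mathbb E\gamma_k^2\le B_n,\qquad 2\beta_n\sum_{k=1}^n\mathbb ED_k\le B_n. \tag{5}$$

By (2), $A_{k-1}=\mathbb E[\gamma_kh_k]+(\mathbb E\gamma_{k+1}-\mathbb E\gamma_k)/\beta_k$. Summation by parts gives

$$nR_n=\sum_{k=1}^n\mathbb E[\gamma_kh_k]+\frac{\mathbb E\gamma_{n+1}}{\beta_n}-\frac{\gamma_1}{\beta_1}-\sum_{k=2}^n\Big(\frac1{\beta_k}-\frac1{\beta_{k-1}}\Big)\mathbb E\gamma_k. \tag{6}$$

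By Cauchy–Schwarz, Lemma 5 and (5), the first sum is at most $\sqrt{n\Lambda B_n/\beta_n}$. Since $1/\beta_k$ is non-decreasing, the other terms have total absolute value at most $2\sqrt{B_n}/\beta_n$. ∎

### A.2 Consequences of Assumption 3

Fix $\mu,r>0$ such that $f''\succeq\mu\,\mathrm{Id}$ and $\operatorname{Tr}\mathcal C\ge\frac12\operatorname{Tr}C$ on the ball of radius $2r$ around $\theta^*$. The derivative of $f$ along any ray is non-decreasing. Hence, whenever $\|\theta-\theta^*\|\le r$,

$$\|f'(\theta')-f'(\theta)\|\ge\mu\min(\|\theta'-\theta\|,r)\quad\text{for all }\theta'. \tag{7}$$

In particular, $\|p_n\|\ge\mu\min(\|\eta_n\|,r)$. Also $\operatorname{Tr}\mathcal C(\theta_n)\le G^2$ almost surely. By continuity at $\theta^*$, for each $\epsilon>0$ we therefore have $\|\mathcal C(\theta_n)-C\|_{\rm op}\le\epsilon+M_\epsilon\|p_n\|^2$.

We apply this to $\mathbb E\zeta_n^2=\mathbb E[g_n^\top\mathcal C(\theta_n)g_n]$ and to $\mathbb E[g_n^\top Cg_n]\ge\mathbb E\operatorname{Tr}(C\,\mathcal C(\theta_{n-1}))$. With $\bar A_n=A_{n-1}+A_n$ and $\epsilon$ small, we obtain

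$$\operatorname{Tr}\mathcal C(\theta_n)\ge\tfrac12\operatorname{Tr}C-M\|p_n\|^2,\qquad \mathbb E\zeta_n^2\ge\tfrac v2-M\bar A_n. \tag{8}$$

**The rate of plain SGD.** Take $\gamma_n=b/n$ and $\Psi(\eta)=\cosh\|\eta\|-1$. The Hessian of $\Psi$ has norm at most $1+\Psi$, and

$$\langle p_n,\Psi'(\eta_n)\rangle\ge\mu\min(\|\eta_n\|,r)\sinh\|\eta_n\|\ge c\,\Psi(\eta_n).$$

Thus $\mathbb E\Psi(\eta_n)\le(1-cb/n+O(n^{-2}))\,\mathbb E\Psi(\eta_{n-1})+O(n^{-2})$. For $cb\ge2$ this gives $\mathbb E\|\eta_n\|^2=O(1/n)$, as used in Section 5.1.

## B Proof of Proposition 7

We identify the limits of occupation measures through test functions, following the classical averaging method (Kurtz, 1992). Constants here may also depend on $\theta_0$, $\gamma_1$ and the test function. Put $x_k=\beta^{-1/4}\eta_k$ and $y_k=\beta^{-1/2}\gamma_k$, with $y_0=y_1$.

Since $n\ge\beta^{-2}$, we have $B_n=O(n\beta^2)$. Then (5), (6) and Proposition 6 give

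$$\mathbb ED_I=O(\beta),\qquad R_n=O(\sqrt\beta),\qquad R_n=\mathbb E[\gamma_Ih_I]+O(\beta). \tag{9}$$

Shifting $I$ by one changes the expectation of a bounded quantity by $O(1/n)=O(\beta^2)$.

**Tightness.** By (7) and (9), $\mathbb E\min(\|\eta_I\|,r)^2=O(\sqrt\beta)$. So $x_I$ is tight, any limit $X$ has $\mathbb E\|X\|^2<\infty$, and $\theta_{I-1},\theta_I\to\theta^*$ in probability.

By (4) and (7),

$$2LD_k\ge\mu^2\min(|\gamma_k|\|g_k\|,r)^2\quad\text{if }\|\eta_{k-1}\|\le r. \tag{10}$$

Hence $y_I\|g_I\|$ is tight. So is $y_{I-1}\|g_I\|$, because $|y_k-y_{k-1}|\le G^2\sqrt\beta$.

If $\|\eta_{k-1}\|\le r$, then $\mathbb E[\|g_k\|^2\mid\mathcal F_{k-1}]\ge\frac12\operatorname{Tr}C$. Since $g_k$ is bounded, $\mathbb P(\|g_k\|\ge c\mid\mathcal F_{k-1})\ge c$ on this event. Therefore

$$\mathbb P(|y_{I-1}|\ge t)\le c^{-1}\,\mathbb P(|y_{I-1}|\|g_I\|\ge ct)+o(1),$$

and $y_I$ is tight. Pass to a subsequence along which $(x_I,y_I)$ converges in law to some $(X,Y)$. It suffices to prove both claims along every such subsequence.

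**Averaging.** Taylor's formula and tightness give, in probability,

$$y_Ih_I-y_I\,g_I^\top Hg_I\to0,\qquad 2D_I/\beta-y_I^2\,g_I^\top Hg_I\to0. \tag{11}$$

For every bounded Lipschitz function $w$ and every matrix $P$,

$$\mathbb E[w(y_I)\,g_I^\top Pg_I]\to\operatorname{Tr}(PC)\,\mathbb Ew(Y). \tag{12}$$

To see this, replace $y_k$ by $y_{k-1}$ and condition on $\mathcal F_{k-1}$.

**Slow scale.** Let $V_k=U_k/\beta=y_k^2+2F_{k-1}$. By (3),

$$V_{k+1}-V_k=-2D_k+2\sqrt\beta\,y_k\zeta_k+\beta s_k^2,\qquad 0\le2D_k\le\Lambda\beta V_k .$$

In particular, $|V_{k+1}-V_k|\le M\sqrt\beta(1+V_k)\le(1+V_k)/2$ for small $\beta$.

Fix $\lambda>0$ and expand $e^{-\lambda V_{k+1}}$ to second order around $V_k$. Any polynomial in $V$ times $e^{-\lambda V/2}$ is bounded on $V\ge0$, so the terms of order higher than $\beta$ are uniformly $O(\beta^{3/2})$. The term of order $\sqrt\beta$ has mean zero. Averaging over $k$, telescoping and dividing by $\lambda\beta$ gives

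$$\mathbb E\Big[e^{-\lambda V_I}\big(2D_I/\beta-s_I^2+2\lambda y_I^2\zeta_I^2\big)\Big]\to0 .$$

Each of the three integrands is uniformly bounded, and $V_I-y_I^2\to0$ in probability. Moreover

$$\mathbb E[\zeta_k^2\mid\mathcal F_k]=g_k^\top\mathcal C(\theta_k)g_k,\qquad \mathbb E[s_k^2\mid\mathcal F_k]=g_k^\top\mathcal C(\theta_k)g_k+\langle p_k,g_k\rangle^2 .$$

At $k=I$, both differ from $g_I^\top Cg_I$ by a bounded quantity tending to zero in probability. Now (11) and (12) give

$$\mathbb E\big[e^{-\lambda Y^2}(aY^2-v+2\lambda vY^2)\big]=0 .$$

So $\ell(\lambda)=\mathbb Ee^{-\lambda Y^2}$ solves $(a+2v\lambda)\ell'=-v\ell$ with $\ell(0)=1$. Thus $\ell(\lambda)=(1+2v\lambda/a)^{-1/2}$, which means $|Y|\sim|\mathcal N(0,v/a)|$. In particular, $Y\ne0$ almost surely.

**Fast scale.** We have $x_{k+1}-x_k=-\beta^{1/4}y_kg_{k+1}+O(\beta^{3/4})$ and $y_{k+1}-y_k=\sqrt\beta s_k$. Let $\psi(x,y)=\chi(x)w(y)$, with both factors smooth and compactly supported.

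For small $\beta$, the increment of $\psi$ vanishes unless $(x_k,y_k)$ lies in a fixed compact set. Uniformly on that set,

$$p_k=\beta^{1/4}(Hx_k+o(1)),\quad \mathbb E[g_{k+1}g_{k+1}^\top\mid\mathcal F_k]=C+o(1),\quad \mathbb E[s_k\mid\mathcal F_k]=O(\beta^{1/4}).$$

The conditional mean increment of $\psi$ is therefore

$$\sqrt\beta\,y_kw(y_k)\Big(-\langle Hx_k,\chi'(x_k)\rangle+\frac{y_k}2\operatorname{Tr}(C\chi''(x_k))\Big)+o(\sqrt\beta),$$

with a uniform remainder. Average over $k$, telescope, divide by $\sqrt\beta$ and pass to the limit. Since $w$ is arbitrary and $Y\neq0$,

$$\mathbb E\Big[-\langle HX,\chi'(X)\rangle+\frac Y2\operatorname{Tr}(C\chi''(X))\ \Big|\ Y\Big]=0. \tag{13}$$

As $\mathbb E\|X\|^2<\infty$, a smooth cutoff and dominated convergence extend (13) to all smooth $\chi$ with bounded Hessian. The choice $\chi(x)=\|x\|^2$ gives $Y\operatorname{Tr}C=2\,\mathbb E[X^\top HX\mid Y]\ge0$. Hence $Y>0$.

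Next let $u\in\mathbb R^d$, $u_t=e^{-tH}u$, and let $w$ be bounded. By (13) with $\chi(x)=e^{i\langle u_t,x\rangle}$, the function

$$t\mapsto\mathbb E\Big[w(Y)\exp\Big(i\langle u_t,X\rangle-\frac Y2\int_0^tu_s^\top Cu_s\,ds\Big)\Big]$$

has derivative zero. Compare $t=0$ with $t\to\infty$, and use $\Sigma=\int_0^\infty e^{-sH}Ce^{-sH}ds$. This gives $X\mid Y\sim\mathcal N(0,Y\Sigma)$.

**The error.** By Lemma 5 and (9), $y_Ih_I$ is bounded in $L^2$. Its contribution on $\{|y_I|>t\}$ is thus at most $M\,\mathbb P(|y_I|>t)^{1/2}$. Truncate smoothly, apply (11) and (12), and let $t\to\infty$. We obtain

$$\mathbb E[y_Ih_I]\to a\,\mathbb EY=\sqrt{2av/\pi}.$$

The last relation in (9) concludes the proof. ∎

## C Lower bounds

### C.1 Three lemmas

The first lemma shows that noise injected into the step size persists.

**Lemma 10.** There is $\varepsilon>0$, depending only on $f$, $\mathcal C$ and $G$, with the following property. Let $1\le k\le t$ and $W^2=\sum_{j=k}^t\beta_j^2$, and let $w_j\ge\beta_j\exp(2\Lambda\sum_{i=k}^j\beta_i)$ be deterministic. Suppose that

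$$\beta_k\le\frac1{2\Lambda},\qquad W\le1,\qquad\sum_{j=k}^tw_j^2\le240W^2,\qquad\sum_{j=k}^tw_j\bar A_j\le\varepsilon W .$$

Then

$$\mathbb P\Big(|\gamma_{t+1}|\ge\varepsilon W\exp\Big(-2\Lambda\sum_{j=k}^t\beta_j\Big)\Big)\ge\varepsilon .$$

*Proof.* Let $\Pi_j=\prod_{i=k}^j(1-\beta_ih_i)^{-1}$, with $\Pi_{k-1}=1$. This variable is $\mathcal F_j$-measurable, and $1\le\Pi_j\le\exp(2\Lambda\sum_{i=k}^j\beta_i)\le w_j/\beta_j$. By (2),

$$\Pi_t\gamma_{t+1}=\gamma_k+Z+E,\qquad Z=\sum_{j=k}^t\beta_j\Pi_j\zeta_j,\qquad E=\sum_{j=k}^t\beta_j\Pi_j\langle p_{j-1},g_j\rangle .$$

Since $w_j\le16W$, we have $\sum_jw_j^2\bar A_j\le16\varepsilon W^2$.

The sum $Z$ is a martingale with increments bounded by $2G^2w_j$. So $\sigma^2=\mathbb E[Z^2\mid\mathcal F_k]\le MW^2$ and $\mathbb E[Z^4\mid\mathcal F_k]\le MW^4$. By (8), for small $\varepsilon$,

$$\mathbb E\sigma^2\ge\sum_j\beta_j^2\big(\tfrac v2-M\bar A_j\big)\ge\tfrac v4W^2 .$$

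Hence $\sigma^2\ge vW^2/8$ with probability at least $c$. On this event, $\gamma_k+Z$ has conditional second moment $\gamma_k^2+\sigma^2$, and conditional fourth moment at most $M(\gamma_k^2+\sigma^2)^2$. By Paley–Zygmund,

$$\mathbb P(|\gamma_k+Z|\ge2c_0W)\ge2c_0,$$

where $c_0>0$ does not depend on $\varepsilon$.

To bound $E$, write $g_j=p_{j-1}+\xi_j$. In the terms containing $\xi_j$, use $\Pi_j=\Pi_{j-1}+\beta_jh_j\Pi_j$. The part with $\Pi_{j-1}$ is a martingale, and the rest is bounded by Cauchy–Schwarz. This gives

$$\mathbb E|E|\le\sum_jw_jA_{j-1}+2G(1+\Lambda W)\Big(\sum_jw_j^2A_{j-1}\Big)^{1/2}\le M\sqrt\varepsilon\,W .$$

For $\varepsilon\le c_0$ small enough, Markov's inequality gives $\mathbb P(|E|>c_0W)\le c_0$. Thus $\mathbb P(\Pi_t|\gamma_{t+1}|\ge c_0W)\ge c_0$. ∎

The second lemma uses the distance travelled to turn a large step size into a large error.

**Lemma 11.** There is $M$ such that for all integers $k\ge1$ and $m\ge M$, and all $\rho\ge2G^2\beta_km$,

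$$\mathbb P(|\gamma_k|\ge\rho)\le M\Big(\sum_{j=k}^{k+m}A_j+\frac{A_k+A_{k+m}}{m\rho^2}\Big).$$

*Proof.* On the event $\Omega=\{|\gamma_k|\ge\rho\}\in\mathcal F_k$, put $t_j=\gamma_j/\gamma_k$. Then $|t_{j+1}-t_j|\le1/(2m)$, so $t_j\in[\frac12,\frac32]$ for $k\le j\le k+m$. In the sums below, $j$ runs from $k$ to $k+m-1$.

Let $Z=\mathbf 1_\Omega\sum_jt_j\xi_{j+1}$. Since $(\eta_k-\eta_{k+m})/\gamma_k=\sum_jt_{j+1}g_{j+1}$ on $\Omega$,

$$\|Z\|\le\frac{\|\eta_k\|+\|\eta_{k+m}\|}\rho+\frac32\sum_j\|p_j\|+\frac G2. \tag{14}$$

The sum $Z$ is a martingale with bounded increments. By Burkholder's inequality and (8),

$$\mathbb E\|Z\|^4\le Mm^2\,\mathbb P(\Omega),\qquad\mathbb E\|Z\|^2\ge2cm\,\mathbb P(\Omega)-M\sum_jA_j .$$

If $M\sum_jA_j\ge cm\,\mathbb P(\Omega)$, the claim already holds. Otherwise, Paley–Zygmund conditionally on $\Omega$ gives $\mathbb P(\|Z\|\ge3c'\sqrt m)\ge c'\,\mathbb P(\Omega)$ for some $c'>0$.

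For large $m$ we have $G/2\le c'\sqrt m$. On the event $\|Z\|\ge3c'\sqrt m$, one of the first two terms in (14) is then at least $c'\sqrt m$. By (7) and Markov's inequality, this has probability at most $M(1+1/(m\rho^2))(A_k+A_{k+m})$ for the first term. By Cauchy–Schwarz and Markov's inequality, it has probability at most $M\sum_jA_j$ for the second. ∎

Together, the two lemmas handle blocks on which $\beta_n$ is regular and not too small.

**Lemma 12.** There are $c,\bar\beta>0$ such that, if $\beta_n\le\bar\beta$, $\beta_{4n}\ge\beta_n/16$ and $n\beta_n\ge1/(256\Lambda)$, then

$$\sum_{j=0}^{4n}A_j\ge c\,n\sqrt{\beta_n}.$$

*Proof.* Write the sum as $\delta n\sqrt{\beta_n}$, and let $l=\lfloor1/(256\Lambda\beta_n)\rfloor\le n$. For $n\le k<2n$, consider Lemma 10 with $t=k+l-1$ and $w_j=2\beta_j$. For small $\bar\beta$,

$$c\sqrt{\beta_n}\le W\le M\sqrt{\beta_n}\le1,\qquad 2\Lambda\sum_{j=k}^t\beta_j\le\frac1{128}.$$

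Only the last hypothesis of that lemma needs checking. The average over $k$ of $\sum_jw_j\bar A_j$ is at most $4\beta_nl\,\delta\sqrt{\beta_n}\le M\delta\sqrt{\beta_n}$. If $\delta$ is below a small constant, the hypothesis holds for at least half of the values of $k$. With $\rho=c\sqrt{\beta_n}$, we get

$$\sum_{k=n}^{3n-1}\mathbb P(|\gamma_k|\ge\rho)\ge\varepsilon n/2 .$$

Now apply Lemma 11 with $m=\lfloor\rho/(2G^2\beta_n)\rfloor$. This is of order $\beta_n^{-1/2}$, so $M\le m\le n$ for small $\bar\beta$. The same sum is at most

$$M\Big(m+\frac1{m\rho^2}\Big)\delta n\sqrt{\beta_n}\le M\delta n .$$

Hence $\delta$ is bounded below by a constant. ∎

### C.2 Proof of Proposition 8

**First case: $\inf_n\beta_n>0$.** If $\liminf R_n=0$, then $A_{k-1}+A_k+A_{k+1}\to0$ along some sequence of indices $k$. By (1),

$$\beta_ks_k^2=(\gamma_{k+1}-\gamma_k)s_k=\langle\theta_k-\theta_{k+1},g_k\rangle-\langle\theta_{k-1}-\theta_k,g_{k+1}\rangle .$$

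By (7), the right side tends to zero in probability along this sequence. Since $s_k$ is bounded, $\mathbb Es_k^2\to0$. This contradicts $\mathbb Es_k^2\ge\mathbb E\zeta_k^2\ge v/2-M\bar A_k$. So $\liminf R_n>0$, and both claims hold.

In the remaining cases $\beta_n\to0$. Suppose that, for some $\delta>0$,

$$\sum_{j=0}^nA_j\le\delta\sqrt n\quad\text{for all large }n. \tag{15}$$

It suffices to show that $\delta\ge c$.

**Second case: $n\beta_n>1/(16\Lambda)$ infinitely often.** Then $u_i=4^i\beta_{4^i}$ exceeds $1/(64\Lambda)$ for infinitely many $i$. Start from such an index $i_0$, and decrease $i$ as long as $u_{i-1}>4u_i$.

After $j$ moves, $4^j/(64\Lambda)\le u_{i_0-j}\le4^{i_0-j}\beta_1$, so $j\le i_0/2+O(1)$. There are thus arbitrarily large $i$ with $u_i>1/(64\Lambda)$ and $u_{i-1}\le4u_i$. Lemma 12 applies to $n=4^{i-1}$, and gives

$$2\delta\sqrt n\ge cn\sqrt{\beta_n}\ge c\sqrt{n/(256\Lambda)} .$$

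**Third case: $n\beta_n\le1/(16\Lambda)$ for all large $n$.** We choose a starting time for Lemma 10 by the argument of Riesz's rising sun lemma. Let

$$T_t=\sum_{j=1}^t\big(j^{1/8}\bar A_j-10\delta j^{-3/8}\big).$$

Call $k$ *good* if $T_t\le T_{k-1}$ for all $t\ge k$. By (15),

$$-16\,\delta t^{5/8}\le T_t\le-(14-o(1))\,\delta t^{5/8}.$$

Since $14\cdot2^{5/8}>16$, the maximum of $T_t$ over $t\ge N$ is attained before $2N$, for all $N$ beyond some $N_0$. Each such interval $(N,2N]$ therefore contains a good index.

Let $W_k^2=\sum_{j\ge k}\beta_j^2=O(1/k)$. Enlarge $N_0$ so that $W_{N_0}\le1$ and $n\beta_n\le1/(16\Lambda)$ for $n\ge N_0$. Among the good $k\ge N_0$, pick one that maximizes $k^{3/4}W_k^2$.

For $j\ge2k$ there is a good index in $(j/2,j]$. Since $W_j$ is non-increasing, $W_j^2\le(2k/j)^{3/4}W_k^2$ for all $j\ge k$. Summing over dyadic blocks,

$$\sum_{j\ge k}\beta_j^2(j/k)^{1/2}\le\sum_{i\ge0}2^{(i+1)/2}\,W_{2^ik}^2\le15\,W_k^2 .$$

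Take $w_j=2\beta_j(j/k)^{1/8}$. This is admissible because $2\Lambda\sum_{i=k}^j\beta_i\le\frac18(1+\log(j/k))$. Then $\sum_{j\ge k}w_j^2\le60W_k^2$.

As $k$ is good and $(\beta_j)$ is non-increasing, summation by parts and Cauchy–Schwarz give

$$\sum_{j\ge k}w_j\bar A_j\le20\delta k^{-1/8}\sum_{j\ge k}\beta_jj^{-3/8}\le20\delta\sqrt{15}\,W_k\Big(k^{1/4}\sum_{j\ge k}j^{-5/4}\Big)^{1/2}\le200\,\delta W_k .$$

For all large $t$, the quantity $W$ of Lemma 10 is at least $W_k/2$. If $400\delta>\varepsilon$ we are done. Otherwise the lemma gives

$$\mathbb P\big(|\gamma_{t+1}|\ge\tfrac\varepsilon4W_k(k/t)^{1/8}\big)\ge\varepsilon\quad\text{for all large }t .$$

Since $k$ is fixed, $\mathbb P(|\gamma_j|\ge n^{-1/4})\ge\varepsilon$ for $n\le j<2n$ and $n$ large. Sum Lemma 11 over these $j$, with $\rho=n^{-1/4}$ and $m=\lceil\sqrt n\rceil$. Its hypothesis holds because $\beta_jm=O(n^{-1/2})$. By (15),

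$$\varepsilon n\le M(m+3)\,\delta\sqrt{3n}\le M\delta n ,$$

so $\delta\ge c$. ∎

## D Proof of Proposition 9

The lower bound follows from Lemma 12, provided $b_0\ge1/(256\Lambda)$. For $\alpha<1/2$, the upper bound is given by Proposition 6.

For $\alpha\in[1/2,1]$, we prove below that

$$\mathbb E\gamma_n^2=O(\beta_n). \tag{16}$$

Inserting this in (6) gives $nR_n=O(n^{1-\alpha/2}+n^{\alpha/2})$, as required. From now on $M$ may also depend on $b$, $\alpha$, $\theta_0$ and $\gamma_1$. The constants $\kappa,c_1,c_2$ do not.

**A tilted energy.** For $\kappa\in(0,1]$, let

$$\Phi_n=(e^{U_n}-1)e^{-\kappa\gamma_n}=z_ne^{U_n-\kappa\gamma_n},\qquad z_n=1-e^{-U_n}.$$

Since $e^u-1\ge ue^{u/2}$ for $u\ge0$, we have $\Phi_n\ge e^{-1/2}\gamma_n^2$.

We also have $\beta_n-\beta_{n+1}\le\beta_n^2/b$ and $F_n\le F_{n-1}+G^2|\gamma_n|$. Lemma 5 therefore gives

$$|U_{n+1}-U_n|+|\gamma_{n+1}-\gamma_n|\le M\beta_n(1+U_n). \tag{17}$$

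We work on decreasing events $\Omega_n\in\mathcal F_{n-1}$, chosen at the end, on which $\beta_n(1+U_{n-1})^2$ is uniformly $o(1)$. By (17), both $U$ and $\gamma$ then vary by $o(1)$ between times $n-1$ and $n+1$.

Put $\mathcal E_n=\beta_n(1+U_n)^2e^{U_n-\kappa\gamma_n}$. Separating the cases $U_n\le1$ and $U_n>1$ shows that, on $\Omega_n$,

$$\mathcal E_n\le M\beta_n+o(1)\Phi_n. \tag{18}$$

The first and second derivatives of $(u,\gamma)\mapsto(e^u-1)e^{-\kappa\gamma}$ are bounded by $e^{u-\kappa\gamma}$. Hence $|\Phi_n-\Phi_{n-1}|\le M\mathcal E_n$ on $\Omega_n$. Taylor's formula with (2) and (3) gives, on the same event,

$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n]\le\Phi_n-\beta_ne^{U_n-\kappa\gamma_n}\Big(2D_n+\kappa z_n\big(\langle p_{n-1},g_n\rangle-\gamma_nh_n\big)\Big)+M\beta_n\mathcal E_n. \tag{19}$$

**The drift.** By Lemma 5, $\kappa z_n\gamma_nh_n\le D_n+\kappa^2\Lambda z_n/2$.

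If $\|\eta_{n-1}\|\le r$, then (10) gives $D_n\ge c_1\|g_n\|^2\min(\gamma_n^2,1)$, with $c_1=\mu^2\min(1,r^2/G^2)/(2L)$. In that case also $z_n\le\min(\gamma_n^2,1)+Lr^2\beta_n$, so $D_n\ge c_1\|g_n\|^2z_n-M\beta_n$. Thus (19) becomes

$$\mathbb E[\Phi_{n+1}\mid\mathcal F_n]\le(1-\beta_nQ_n)\Phi_n+M\beta_n\mathcal E_n,$$

where

$$Q_n=\kappa\langle p_{n-1},g_n\rangle+c_1\|g_n\|^2\,\mathbf 1_{\{\|\eta_{n-1}\|\le r\}}-\kappa^2\Lambda/2 .$$

The variable $Q_n$ is bounded. Fixing $\kappa$ small enough,

$$\mathbb E[Q_n\mid\mathcal F_{n-1}]\ge\min\big(\kappa\mu^2r^2,\tfrac12c_1\operatorname{Tr}C\big)-\kappa^2\Lambda/2=:2c_2>0 .$$

Let $\varphi_n=\mathbb E[\mathbf 1_{\Omega_n}\Phi_n]$. Replace $\Phi_n$ by $\Phi_{n-1}$, condition on $\mathcal F_{n-1}$, and replace it back. This gives

$$\mathbb E[\mathbf 1_{\Omega_n}Q_n\Phi_n]\ge2c_2\varphi_n-M\,\mathbb E[\mathbf 1_{\Omega_n}\mathcal E_n].$$

Using (18) and $\Omega_{n+1}\subset\Omega_n$, we conclude that for large $n$,

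$$\varphi_{n+1}\le(1-c_2\beta_n)\varphi_n+M\beta_n^2. \tag{20}$$

**The case $\alpha=1$.** Deterministically, $|\gamma_n|=O(\log n)$ and $F_n=O(n\log n)$, so $U_n=O(\log^2n)$. We may take $\Omega_n$ to be the whole space. If $c_2b\ge2$, induction in (20) gives $\varphi_n=O(1/n)$. This proves (16), with $b_0=\max\{2/c_2,\,1/(256\Lambda)\}$.

**The case $1/2\le\alpha<1$.** Fix $0<\epsilon<\min(\alpha/2,1-\alpha)$. For large $N$ and $N<n\le3N$, take $\Omega_n=\{\max_{j<n}U_j\le N^\epsilon\}$. Then $\varphi_{N+1}\le\exp(MN^\epsilon)$. For $2N\le n\le3N$, iterating (20) gives

$$\varphi_n\le\exp\big(MN^\epsilon-c_2(N-1)\beta_{3N}\big)+M\beta_N=O(\beta_n).$$

It remains to bound the contribution of $\Omega_n^c$. Let $U^*=\max_{j\le3N}U_j$ and $S=\sum_{j\le3N}\beta_j^2=O(\log N)$. By (3), Burkholder's inequality and $\gamma_j^2\le U^*$, for every $q\ge2$,

$$\|U^*\|_{L^q}\le U_1+G^4S+M_q\sqrt{S\,\|U^*\|_{L^q}} .$$

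So $\|U^*\|_{L^q}=O(\log N)$, and $\mathbb P(\Omega_n^c)$ decays faster than any power of $N$. Since $\gamma_n^2=O(N)$ deterministically, this event contributes $o(\beta_n)$ to $\mathbb E\gamma_n^2$. This proves (16). ∎
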